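# A Short Derivation of Minor Component Analysis from Gaussian Products of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Agakov (2000) showed that fitting a product of $m$ constrained Gaussians in $d>m$ dimensions by maximum likelihood extracts $m$ minor components of the data. We give a short proof that finds the global maximum and all its maximizers for every positive-definite sample covariance, with repeated eigenvalues allowed. For a singular sample covariance no maximum exists.

The proof rotates the weight matrix into triangular form. The trace in the log-likelihood is then bounded one column at a time, and the determinant by Hadamard's inequality. No likelihood equations, comparison of stationary points, or trace inequality of von Neumann or Ky Fan type are needed. With one sign reversed, the argument also gives the solution for probabilistic principal component analysis.

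## 1 Background

### 1.1 Introduction

A product of experts (Hinton, 1999) describes data by several simultaneous constraints. Each expert penalizes the points that violate its own constraint, and the model density is proportional to the product of the expert densities. A particularly simple expert is the *constrained Gaussian*, which has a small variance in one direction and a common larger variance in all orthogonal directions.

One expects a product of constrained Gaussians (**PoCG**) to learn the directions in which the data vary least. Agakov (2000, Section 2.2 and Appendix B) proved that its maximum-likelihood (ML) solution does so; see also Williams and Agakov (2002). That derivation first finds the stationary points of the likelihood, and then determines which eigenvectors to retain and how many. Here we bound the likelihood directly and obtain the solution from the conditions for equality.

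### 1.2 Structure of the Paper

Section 2 defines the model and states the theorem. Section 3 states its counterpart for principal components, and Section 4 compares the proof with earlier ones. Appendix A proves the two determinant facts that we use. The proof of the theorem is Appendix B.1, and the remainder of Appendix B derives the supplementary statements.

### 1.3 Useful Notations

Throughout, $1\le m<d$, and $|A|$ is the determinant of $A$. For a sample $x_1,\dots,x_N\in\mathbb R^d$, the sample covariance about zero is $S=N^{-1}\sum_n x_nx_n^T$. Its eigenvalues are $\lambda_1\le\dots\le\lambda_d$, with orthonormal eigenvectors $u_1,\dots,u_d$. We put

$$
\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m),\qquad
\bar\lambda=\frac1{d-m}\sum_{i=m+1}^d\lambda_i .
$$

## 2 Products of Constrained Gaussians

### 2.1 Covariance in the Visible Space

The $j$th expert is a zero-mean Gaussian with inverse covariance $\beta_0I_d+w_jw_j^T$. Here $\beta_0>0$, and the weight $w_j\in\mathbb R^d$ may be zero. Multiplying Gaussian densities adds their inverse covariances, so the product of $m$ experts has inverse covariance

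$$
K=\beta I_d+WW^T,\qquad \beta=m\beta_0,\qquad W=[w_1\ \dots\ w_m]. \tag{2.1}
$$

The log-likelihood is

$$
\mathcal L=-\frac N2\,(d\ln2\pi+F),\qquad F=\operatorname{tr}(KS)-\ln|K|. \tag{2.2}
$$

Thus ML estimation minimizes $F$ over $\beta>0$ and $W\in\mathbb R^{d\times m}$.

### 2.2 ML Parameter Estimators

**Theorem** (Agakov, 2000). *Let $S$ be positive definite. The minimum of $F$ over the PoCG model is*

$$
F_{\min}=d+\sum_{j=1}^m\ln\lambda_j+(d-m)\ln\bar\lambda . \tag{2.3}
$$

*It is attained if and only if*

$$
\boxed{\ \beta_0=\frac{d-m}{m\sum_{i=m+1}^d\lambda_i},\qquad
W=U\,(\Lambda^{-1}-m\beta_0I_m)^{1/2}R^T,\ } \tag{2.4}
$$

*where $R\in\mathbb R^{m\times m}$ is orthogonal and $U\in\mathbb R^{d\times m}$ satisfies $U^TU=I_m$ and $SU=U\Lambda$.*

In words, the ML weights are scaled and rotated eigenvectors belonging to the $m$ **smallest** eigenvalues of $S$.

The proof (Appendix B.1) starts from the fact that $W$ and $WR$ define the same model. It is customary to use this freedom to make the weights orthogonal to one another. We use it instead to make **the $j$th weight orthogonal to $u_1,\dots,u_{j-1}$**. The sample variance along that weight is then at least $\lambda_j$, so each expert is paired with the correct eigenvalue from the outset. Mutual orthogonality of the weights appears at the end, as a condition for equality.

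### 2.3 Investigation of Parameter Properties

The following supplements are derived in Appendix B.2. The first two assume that $S$ is positive definite.

1. **The number of retained weights.** Let $s$ be the multiplicity of $\lambda_d$. Every ML weight matrix has rank $\min(m,d-s)$. If at most $r$ weights may be non-zero, where $0\le r\le m$, the optimum uses the $r$ smallest eigenvalues and has $\beta_0=(d-r)/(m\sum_{i>r}\lambda_i)$. Its likelihood increases strictly with $r$ up to $r=\min(m,d-s)$ and is constant afterwards.

2. **Other stationary points.** For fixed $\beta$, we have $\partial\mathcal L/\partial W=0$ exactly when some rotation of $W$ has pairwise orthogonal columns, each either zero or an eigenvector of $S$ of squared length $\lambda^{-1}-\beta$, where $\lambda$ is its eigenvalue.

3. **Singular samples.** If $S$ is singular, $\mathcal L$ is unbounded above. The hypothesis of the theorem is therefore necessary.

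## 3 Probabilistic Principal Component Analysis

The $m$-factor model of probabilistic principal component analysis (PPCA) consists of the positive-definite covariances whose smallest eigenvalue has multiplicity at least $d-m$. Their inverses are exactly the positive-definite matrices

$$
K=\beta I_d-WW^T,\qquad W\in\mathbb R^{d\times m}. \tag{3.1}
$$

This is also the model with implicitly scaled weights in Agakov (2000, Section 3.4.1).

Suppose that $\operatorname{rank}S>m$. For this model, number the eigenvalues in *decreasing* order and define $\Lambda$, $\bar\lambda$ and $U$ accordingly. Then the minimum of $F$ is again (2.3), and it is attained exactly at

$$
\beta=1/\bar\lambda,\qquad W=U(\beta I_m-\Lambda^{-1})^{1/2}R^T. \tag{3.2}
$$

This is the solution of Tipping and Bishop (1999), written for the inverse covariance. Appendix B.3 obtains it from the same proof.

## 4 Conclusions

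### 4.1 This Work in the Context of Previous Studies

The PoCG solution is due to Agakov (2000), Williams, Agakov and Felderhof (2001), and Williams and Agakov (2002). Welling, Agakov and Williams (2003) extended it to models that combine principal and minor components. Our contribution is the proof. The earlier arguments known to us take two routes.

The first follows Tipping and Bishop (1999) and is the route of Agakov (2000). It differentiates the likelihood, solves the resulting equations by a singular value decomposition, and optimizes the noise term. An exchange argument then selects the eigenvalues, and a further inequality determines their number. The proof of the theorem given here has no such classification or comparison of candidates.

The second route is the shortest that we know in the literature. It diagonalizes the model and optimizes a weighted trace over orthonormal frames. For principal components, see Theobald (1975a), Szwagier and Pennec (2023, Theorem B.1) and Younes (2024, Section 21.3). Transferred to PoCG, its essential step is the von Neumann type inequality

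$$
\operatorname{tr}(KS)\ge\sum_i\kappa_i\lambda_i,
$$

where $\kappa_1\ge\dots\ge\kappa_d$ are the eigenvalues of $K$. To identify all maximizers one also needs its equality case, namely that $K$ and $S$ have a common eigenbasis in this order (Theobald, 1975b). These two facts already assert that the best axes are the correctly ordered eigenvectors of $S$, so they contain the main difficulty. They are usually proved through doubly stochastic matrices, through Ky Fan's principle and summation by parts, or by a variational argument on the orthogonal group.

The triangular rotation removes the optimization over frames. In its place we use only that a weighted average of $\lambda_j,\dots,\lambda_d$ is at least $\lambda_j$. The price is one application of Hadamard's inequality, which is immediate from a Cholesky factorization. Both estimates discard only squares, so their equality cases can be read off even when eigenvalues coincide.

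The individual tools are classical. Triangular loading matrices are a standard identification condition in factor analysis (Anderson and Rubin, 1956). Choosing a vector orthogonal to the preceding eigenvectors is the device behind the Courant–Fischer theorem (Horn and Johnson, 2013). Hadamard's inequality is the usual way to reduce a log-determinant to scalar terms in Gaussian channel problems (Telatar, 1999). We have not found this combination used for the PoCG or PPCA likelihood.

### 4.2 Assumptions and Limitations

Like Agakov (2000), we have taken zero means and a common $\beta_0$. Neither choice is essential. Distinct values of $\beta_0$ enter (2.1) only through their sum $\beta$. For a free mean $\mu$, centre $S$ at the sample mean $\bar x$. Then $F$ acquires the term $(\bar x-\mu)^TK(\bar x-\mu)$, which is non-negative and vanishes only at $\mu=\bar x$.

The thesis also studies the representational power of products of PPCA experts, and contrastive divergence learning. These are separate from the theorem above and are not treated here.

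## Appendix A: The Fundamentals

**Sylvester's identity.** For $V\in\mathbb R^{d\times m}$ and $\beta>0$,

$$
|\beta I_d\pm VV^T|=\beta^{d-m}\,|\beta I_m\pm V^TV|. \tag{A.1}
$$

□ Compute the determinant of $\begin{bmatrix}\beta I_d&V\\ \mp V^T&I_m\end{bmatrix}$ by block elimination, using each diagonal block in turn as the pivot. ■

**Hadamard's inequality.** For a symmetric positive-definite matrix $A$,

$$
|A|\le\prod_jA_{jj},\quad\text{with equality if and only if $A$ is diagonal.} \tag{A.2}
$$

□ Write $A=LL^T$ with $L$ lower triangular. Then $|A|=\prod_jL_{jj}^2\le\prod_j\sum_iL_{ji}^2=\prod_jA_{jj}$. Equality forces $L$, and hence $A$, to be diagonal. The converse is clear. ■

## Appendix B: Analytic Solution of the Models

### B.1 Proof of the Theorem

□ **Rotating the weights.** Fix any $\beta>0$ and $W$. Choose unit vectors $r_m,r_{m-1},\dots,r_1\in\mathbb R^m$, in this order, with $r_j$ orthogonal to

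$$
W^Tu_1,\dots,W^Tu_{j-1}\quad\text{and}\quad r_{j+1},\dots,r_m .
$$

This is possible because only $m-1$ vectors are listed. (The construction is a QR factorization.) Then $R=[r_1\ \dots\ r_m]$ is orthogonal, and $V=WR=[v_1\ \dots\ v_m]$ satisfies

$$
K=\beta I_d+VV^T,\qquad v_j\perp u_1,\dots,u_{j-1}.
$$

**Bounding the likelihood.** Put $k_j=\beta+\|v_j\|^2$. Since

$$
v_j^TSv_j=\sum_{i\ge j}\lambda_i(u_i^Tv_j)^2\ \ge\ \lambda_j\|v_j\|^2,
$$

with equality exactly when $Sv_j=\lambda_jv_j$, we have

$$
\operatorname{tr}(KS)=\beta\operatorname{tr}S+\sum_{j=1}^m v_j^TSv_j\ \ge\ \sum_{j=1}^m\lambda_jk_j+(d-m)\bar\lambda\beta. \tag{B.1}
$$

By (A.1) and (A.2),

$$
|K|=\beta^{d-m}\,|\beta I_m+V^TV|\ \le\ \beta^{d-m}\prod_{j=1}^mk_j. \tag{B.2}
$$

For $\lambda,t>0$, the inequality $\ln(\lambda t)\le\lambda t-1$ gives $\lambda t-\ln t\ge1+\ln\lambda$, with equality exactly at $t=1/\lambda$. Hence

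$$
\begin{aligned}
F&\ \ge\ \sum_{j=1}^m(\lambda_jk_j-\ln k_j)+(d-m)(\bar\lambda\beta-\ln\beta)\\
&\ \ge\ d+\sum_{j=1}^m\ln\lambda_j+(d-m)\ln\bar\lambda .
\end{aligned} \tag{B.3}
$$

**The case of equality.** Equality holds throughout if and only if

$$
Sv_j=\lambda_jv_j,\qquad v_i\perp v_j\ \ (i\ne j),\qquad
\|v_j\|^2=\lambda_j^{-1}-\beta,\qquad \beta=1/\bar\lambda . \tag{B.4}
$$

Normalizing the $v_j$ then gives $V=U(\Lambda^{-1}-\beta I_m)^{1/2}$, so $\beta_0=\beta/m$ and $W=VR^T$ have the form (2.4). If some $v_j=0$, take as the $j$th column of $U$ any unit eigenvector for $\lambda_j$ orthogonal to the other columns. One exists because no eigenvalue occurs in $\Lambda$ more often than its multiplicity in $S$.

Conversely, (2.4) defines real weights because $\lambda_j\le\bar\lambda$ for $j\le m$. For any such parameters, the columns of $V=U(\Lambda^{-1}-\beta I_m)^{1/2}$ satisfy (B.4), and $K=\beta I_d+VV^T$. Thus (B.1)–(B.3) are equalities and the bound is attained. ■

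### B.2 Investigation of Parameter Properties

□ **The number of retained weights.** For $j\le m$, the factor $\lambda_j^{-1}-\bar\lambda^{-1}$ vanishes exactly when $\lambda_j=\dots=\lambda_d$, that is, when $j>d-s$. This gives the rank.

The minimization over $\beta$ and $W$ in Appendix B.1 applies to any number $r$ of columns with $0\le r<d$. After deleting $m-r$ zero weights, it gives the optimum with $m\beta_0=\beta=(d-r)/\sum_{i>r}\lambda_i$. The models are nested, so the maximal likelihood cannot decrease with $r$. If $1\le r\le d-s$, every $r$-column maximizer has rank $r$, so $r-1$ columns do strictly worse. If $r>d-s$, a maximizer with $R=I_r$ has a zero last column, so $r-1$ columns do equally well.

**Other stationary points.** From (2.2), $\partial\mathcal L/\partial W=N(K^{-1}-S)W$. Choose an orthogonal $R$ that diagonalizes $W^TW$, so that $V=WR$ has pairwise orthogonal columns. Then $Kv_j=(\beta+\|v_j\|^2)v_j$. The gradient therefore vanishes exactly when $Sv_j=(\beta+\|v_j\|^2)^{-1}v_j$ for every $j$.

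**Singular samples.** If $Su_1=0$, fix $\beta$, take $w_1=tu_1$, and set the other weights to zero. Then $\operatorname{tr}(KS)=\beta\operatorname{tr}S$ is constant, while $|K|=\beta^{d-1}(\beta+t^2)\to\infty$ as $t\to\infty$. ■

### B.3 The PPCA Case

□ Number the eigenvalues in decreasing order. Since $\operatorname{rank}S>m$, the numbers $\lambda_1,\dots,\lambda_m,\bar\lambda$ are positive. Rotate $W$ as in Appendix B.1 and put $k_j=\beta-\|v_j\|^2$.

Now $v_j^TSv_j\le\lambda_j\|v_j\|^2$. These terms enter $\operatorname{tr}(KS)$ with a minus sign, so the lower bound in (B.1) is unchanged. Positive definiteness of $K$ means that $\beta$ exceeds the squared operator norm of $V$. Hence $\beta I_m-V^TV$ is positive definite, and (A.1) and (A.2) give the same upper bound as in (B.2).

Thus (B.3) holds. The equality conditions are those of (B.4), with the third replaced by $\|v_j\|^2=\beta-\lambda_j^{-1}$, and they give (3.2) as before. These weights are real because $\lambda_j\ge\bar\lambda$ for $j\le m$. The resulting $K$ is positive definite because its eigenvalues are $\lambda_1^{-1},\dots,\lambda_m^{-1}$ and $\bar\lambda^{-1}$. ■
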